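# One Ranking for Many Distances: Kemeny Aggregation without Knowing the Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized distances between rankings charge an inversion according to the importance, the position, or the similarity of the elements involved. Each choice of weights defines its own rank aggregation problem, and the right choice is rarely known. We show that for three large families of distances it need not be known. The classical Kemeny ranking, which uses no weights, is simultaneously within a factor of 2 of optimal for Kendall's tau with any additive element weights, within a factor of 5 for Kendall's tau with any similarity metric, and within a factor of 5 for the footrule that measures displacement with any position weights. A ranking with the same guarantees can be found in deterministic polynomial time.

The proofs rest on an exact statement about single elements: in the sense of convex order, no element of a Kemeny ranking is treated worse than the winner of a long Condorcet cycle.

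No deterministic rule improves on the factor of 2. Nor can such a rule achieve a constant factor for unknown multiplicative element weights, or for swap costs that combine unknown position weights with unknown similarities.

**Categories and Subject Descriptors.** H.3.m [**Information Storage and Retrieval**]: Miscellaneous

**General Terms.** Algorithms, Theory

**Keywords.** Rank aggregation, Kemeny rule, Kendall tau, Spearman footrule, simultaneous approximation

## 1. INTRODUCTION

Rank aggregation asks for one ranking that is close to many given ones, and the answer depends on what "close" means. Kemeny's rule [15] counts inverted pairs and treats them all alike. Kumar and Vassilvitskii [17] argued that this is too coarse for information retrieval. They introduced distances with element weights, position weights, and element similarities, and proposed aggregating under them.

This replaces one optimization problem by infinitely many. Someone must decide how relevant each document is and how similar each pair is. These numbers are expensive to obtain, and two users of the same result list may disagree about them. It is therefore natural to ask for an aggregate that does not depend on the decision. We would like it to meet the following criteria.

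(1) *Obliviousness.* It should be computed from the input rankings alone.

(2) *Simultaneity.* The same output should be near-optimal for every choice of weights, including weights chosen after the output is published.

(3) *Compatibility.* It should be computable in polynomial time, and should give up almost nothing in the classical objective.

The second criterion is the difficult one. A random input ranking is a 2-approximation in expectation for each fixed distance, yet every input can be very bad for some distance. Approximating the Kemeny objective is not enough either, since a small total error can fall entirely on the few pairs that a user cares about.

### 1.1 Our contributions

We show that Kemeny's rule already meets the first two criteria, and that a local search version of it meets all three (Lemma 3 and Theorem 13).

For additive element weights the factor is 2. Equivalently, *every element* of a Kemeny ranking is involved in at most twice as much disagreement with the inputs as in the ranking that is best for that element alone. This is one case of a stronger fact. Kemeny's rule satisfies every convex per-element guarantee that any deterministic rule respecting unanimity can satisfy (Theorems 8 and 15).

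For similarity metrics the factor is 5. Moreover, the excess over the optimum is at most 6 times the total weight of the pairs whose minority share is at least 10%. For position weights, in the footrule form of Section 3.2, the factor is again 5. To our knowledge, no deterministic oblivious rule was previously known to achieve a constant factor for all additive weights or for all similarity metrics.

We also identify weights that cannot be ignored. Unknown multiplicative element weights force a factor of $n-1$ on $n$ elements. If they are known, a ranking optimal for them is within a factor of 5 for every similarity metric (Corollary 14). Swap costs that multiply unknown position weights by unknown similarities also force a factor of $n-1$.

The constant 2 is optimal. We do not claim that 5 is.

## 2. RELATED WORK

Computing a Kemeny ranking is NP-hard [4]. Ailon et al. [1] gave constant-factor algorithms, Coppersmith et al. [7] analyzed Borda's rule, and Kenyon-Mathieu and Schudy [16] gave a PTAS. Dwork et al. [10] proposed post-processing a ranking by adjacent swaps, and Havet and Thomassé [14] used local optimality on intervals to study tournaments. Our local search follows both in spirit, with a larger set of moves.

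The generalized distances come from [17]. We also borrow two devices from that paper: charging a pair to two others through a third element, and splitting a weighted element into copies. Additive element weights are studied by Vigna [19], and swap costs that depend on position by Farnoud et al. [12]. Carmel et al. [5] give a parallel $(1.9+\epsilon)$-approximation for additive weights. Their guarantee concerns one given weight vector, for which it is better than ours.

The closest oblivious guarantees come from learning to rank. Balcan et al. [3] show that sorting by wins is robust for every division of the elements into relevant and irrelevant ones. Ailon and Mohri [2] show that randomized QuickSort does well in expectation for each loss in a class whose weights depend on the positions in a true ranking. Fagin et al. [11] show that median ranks give constant-factor approximate top-$k$ lists, which is close to our result on position weights. None of these works treats an arbitrary metric on the elements.

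Related questions arise elsewhere. Metric distortion [13] asks for one winner that is good for every hidden embedding of voters and candidates. Per-vertex and all-norm guarantees are known for correlation clustering [8, 18], and the maximum per-vertex error of a tournament ordering is studied in [9]. Chudnovsky et al. [6] bound the feedback arc set of a digraph without short cycles by its number of non-adjacent pairs. Our bound in terms of contested pairs can be seen as a metric analog.

## 3. BASIC DEFINITIONS

A ranking is a permutation $\sigma$ of $[n]$, where $\sigma(i)$ is the rank of element $i$. The input consists of rankings $\sigma_1,\dots,\sigma_m$. For a distance $M$, let

$$\mathrm{cost}_M(\pi)=\frac1m\sum_{r=1}^m M(\pi,\sigma_r),\qquad \mathrm{OPT}_M=\min_\pi \mathrm{cost}_M(\pi).$$

Kendall's tau $K(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ order differently; we call these pairs *inverted*. A *Kemeny ranking* minimizes $\mathrm{cost}_K$.

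Let $x_{ij}$ be the fraction of inputs that rank $i$ ahead of $j$, with $x_{ii}=1/2$. Given an output $\pi$, the *dissent* $y_{ij}=y_{ji}$ is the fraction of inputs that disagree with $\pi$ on the pair $\{i,j\}$. Every ranking has dissent at least

$$c_{ij}=\min(x_{ij},x_{ji})=\min(y_{ij},1-y_{ij})$$

on this pair. We write $u^+=\max(u,0)$.

### 3.1 Element weights

Let $K_i(\sigma,\tau)$ be the number of inverted pairs containing $i$. For weights $w\ge0$, the *additive* distance is

$$K^+_w=\sum_i w_iK_i.$$

It charges $w_i+w_j$ per inversion. The *multiplicative* distance $K_w$ charges $w_iw_j$ instead.

We have $\mathrm{cost}_{K_i}(\pi)=\sum_{j\ne i}y_{ij}$. Also $\mathrm{OPT}_{K_i}=\sum_{j\ne i}c_{ij}$, since each $j$ can be placed on the side of $i$ that the majority prefers.

**Example.** For the inputs $[abc],[bca],[cab]$, the ranking $[abc]$ is a Kemeny ranking, with $y_{ab}=y_{bc}=1/3$ and $y_{ac}=2/3$. Its cost under $K_a$ is 1, whereas $[cab]$ has cost $2/3$.

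### 3.2 Position weights

Let $\delta_k\ge0$ be the cost of passing between positions $k$ and $k+1$, and let $p_r=\sum_{k<r}\delta_k$. Writing $\sigma[k]$ for the set of the top $k$ elements of $\sigma$, we use the footrule

$$F^{\mathrm{pos}}_\delta(\sigma,\tau)=\sum_i|p_{\sigma(i)}-p_{\tau(i)}|=\sum_{k=1}^{n-1}\delta_k\,|\sigma[k]\,\triangle\,\tau[k]|. \tag{1}$$

This is the form used in [12]. It differs from the product form in [17], about which we make no claim.

For each $k$, fix a set $T_k$ of $k$ elements that appear most often in the top $k$ of the inputs.

### 3.3 Element similarities

Let $D$ be a metric on $[n]$, where distinct elements may be at distance zero. Following [17], the distance $K_D$ charges $D_{ij}$ for an inversion of $i$ and $j$. Thus

$$\mathrm{cost}_{K_D}(\pi)=\sum_{i<j}D_{ij}y_{ij},\qquad \mathrm{OPT}_{K_D}\ge\sum_{i<j}D_{ij}c_{ij}. \tag{2}$$

Additive weights are the special case $D_{ij}=w_i+w_j$ for $i\neq j$. The distance $K_{w,D}$ charges $w_iw_jD_{ij}$.

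### 3.4 Block optimal rankings

We will need optimality only with respect to a small set of moves.

**Definition 1 (Block move).** *Let $I$ be a set of consecutive elements of $\pi$, and let $S\subseteq[n]$. The block move $(I,S)$ rearranges $I$ so that $I\cap S$ comes before $I\setminus S$, keeping the order within each part.*

Let $\mathcal S$ consist of the following sets and their complements:

(a) the singletons;

(b) the sets $\{j:x_{ja}>t\}$, for $a\in[n]$ and real $t$;

(c) the sets $T_1,\dots,T_{n-1}$.

**Definition 2 (Block optimality).** *A ranking is block optimal if no block move $(I,S)$ with $S\in\mathcal S$ lowers $\mathrm{cost}_K$.*

This definition involves no weights.

## 4. PROPERTIES

### 4.1 Basic characteristics

We first observe that block optimal rankings are easy to find.

**Lemma 3.** *Every Kemeny ranking is block optimal. Starting from any ranking, one can find a block optimal ranking of no greater $\mathrm{cost}_K$ in deterministic time polynomial in $m$ and $n$.*

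*Proof.* The first claim is immediate. For the second, apply improving moves until none is left. There are $O(n^2)$ intervals and $O(n^2)$ sets in $\mathcal S$, so an improving move can be found in polynomial time. Since $m\cdot\mathrm{cost}_K$ is an integer between 0 and $m\binom n2$, at most $m\binom n2$ moves are made. □

From now until Theorem 13, $\pi$ is block optimal, and we name the elements so that $\pi$ is the identity. For $i<j$ we then have $y_{ij}=x_{ji}$.

**Lemma 4.** *For $i<j<k$ we have $y_{ik}\le y_{ij}+y_{jk}$. For every interval $I$ and every $S\in\mathcal S$,*

$$\sum_{\substack{i<j\text{ in }I\\ i\notin S,\ j\in S}}\left(y_{ij}-\tfrac12\right)\le0. \tag{3}$$

*Proof.* An input that ranks $k$ ahead of $i$ must rank $j$ ahead of $i$ or $k$ ahead of $j$. This gives the first claim.

The move $(I,S)$ reverses exactly the pairs in (3). Reversing a pair changes its cost by $1-2y_{ij}$, and the total change is nonnegative. □

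We will use (3) to limit how fast certain sequences can rise.

**Definition 5.** *A sequence $z_1,\dots,z_N\ge0$ is balanced for $H\subseteq[N]$ if, for every interval $I\subseteq[N]$,*

$$\sum_{\substack{i<j\text{ in }I\\ i\notin H,\ j\in H}}\left(z_j-z_i-\tfrac12\right)\le0. \tag{4}$$

This property passes to any run of consecutive terms.

The indices in (4) appear with very different multiplicities. The next lemma mixes intervals so that all indices of $H$ count equally. Informally, each index outside $H$ deposits $\theta$ units in a queue, and each index in $H$ withdraws $1-\theta$ units, drawing proportionally on the remaining deposits.

**Lemma 6.** *Let $z$ be balanced for $H$. Let $\theta\in[0,1]$ satisfy $|H\cap[k]|\le\theta k$ for all $k\le N$. Then*

$$(1-\theta)\sum_{j\in H}\left(z_j-\tfrac12\right)\le\theta\sum_{i\notin H}z_i.$$

*Proof.* The case $\theta=1$ is trivial. Otherwise, by increasing $\theta$ slightly and taking a limit, we may assume that $0<\theta<1$ and that

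$$Z_k=\theta k-|H\cap[k]|>0\qquad(1\le k\le N).$$

In particular $1\notin H$. Let $Z_0=0$ and $\gamma_0=1$, and define

$$\gamma_k=\gamma_{k-1}\ \text{ if }k\notin H,\qquad \gamma_k=\gamma_{k-1}Z_k/Z_{k-1}\ \text{ if }k\in H.$$

The sequence $\gamma$ is positive and nonincreasing. For $i\notin H$ put $\alpha_i=\theta/\gamma_i$, and for $j\in H$ put $\beta_j=\gamma_{j-1}-\gamma_j$.

The ratio $A_k=Z_k/\gamma_k$ is unchanged at a step $k\in H$ and grows by $\alpha_k$ at any other step. Hence

$$A_k=\sum_{i\le k,\ i\notin H}\alpha_i,\qquad \beta_j=\frac{(1-\theta)\gamma_{j-1}}{Z_{j-1}}=\frac{1-\theta}{A_{j-1}}.$$

So $\alpha$ is nondecreasing and $\beta$ is nonincreasing. It follows that $\alpha$ is a nonnegative combination of indicators $[i\ge r]$, and $\beta$ is a nonnegative combination of indicators $[j\le s]$.

For $i<j$, the product $[i\ge r][j\le s]$ indicates that both indices lie in $[r,s]$. The corresponding combination of the inequalities (4) is therefore

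$$\sum_{i<j,\ i\notin H,\ j\in H}\alpha_i\beta_j\left(z_j-z_i-\tfrac12\right)\le0.$$

In this sum each $j\in H$ has total weight $A_{j-1}\beta_j=1-\theta$. Each $i\notin H$ has total weight $\alpha_i(\gamma_i-\gamma_N)\le\theta$. Since $z\ge0$, the lemma follows. □

### 4.2 Element weights

We now bound the dissent between one element and any run of elements next to it.

**Lemma 7.** *Let $a<b$ and $N=b-a$. Let $(z_1,\dots,z_N)$ be either $(y_{a,a+1},y_{a,a+2},\dots,y_{ab})$ or $(y_{b-1,b},y_{b-2,b},\dots,y_{ab})$. Then $\sum_v z_v\le N/2$, and for all $t\in[0,1]$,*

$$\sum_v(z_v-t)^+\le(1-t)^2\sum_vz_v. \tag{5}$$

*Proof.* We treat the first sequence, using only sets of types (a) and (b) and their complements. The second sequence then follows by reversing $\pi$ and all the inputs. This reversal preserves the dissents and this family of sets, and it turns the move $(I,S)$ into $(I,[n]\setminus S)$.

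Applying (3) with $I=[a,a+k]$ and $S=[n]\setminus\{a\}$ gives

$$\sum_{v\le k}\left(z_v-\tfrac12\right)\le0\qquad(1\le k\le N). \tag{6}$$

Taking $k=N$ proves the first claim.

Let $H=\{v:z_v>t\}$. It corresponds to the elements of $(a,b]$ in the set $\{j:x_{ja}>t\}\in\mathcal S$. For $i<j$, Lemma 4 gives $z_j-z_i\le y_{a+i,a+j}$. So (3) shows that $z$ is balanced for $H$.

Call the fraction of an interval that lies in $H$ its *density*. Partition $[N]$ into intervals $J_1,J_2,\dots$ by repeatedly removing a nonempty prefix of maximum density. Let $h_r$ be the density of $J_r$. No prefix of $J_r$ has density above $h_r$. Also $h_r\ge h_{r+1}$, since otherwise $J_r\cup J_{r+1}$ would be denser than $J_r$.

Put $s=(1-t)^2$ and $\theta_r=\max(h_r,s)$. Lemma 6 applied to $J_r$ gives, after rearranging,

$$\sum_{v\in H\cap J_r}z_v\le\theta_r\sum_{v\in J_r}z_v+\tfrac12(1-\theta_r)h_r|J_r|.$$

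The numbers $\theta_r-s$ are nonnegative and nonincreasing. A nonnegative combination of the inequalities (6) therefore gives

$$\sum_r(\theta_r-s)\sum_{v\in J_r}z_v\le\tfrac12\sum_r(\theta_r-s)|J_r|.$$

Combining these bounds,

$$\sum_v(z_v-t)^+-s\sum_vz_v\le\sum_r\frac{|J_r|}2\Big(\theta_r-s+(1-\theta_r)h_r-2th_r\Big).$$

If $\theta_r=h_r$, the expression in parentheses equals $-(h_r-(1-t))^2$. If $\theta_r=s$, it equals $-h_rt^2$. In both cases it is at most zero. □

Call $\Phi:[0,1]\to\mathbb R$ *admissible* if it is continuous and convex, $\Phi(0)\le0$, and $\int_0^1\Phi\le0$. The two inequalities correspond to two inputs. Under unanimity all dissents are zero, and for the winner of a long Condorcet cycle they are spread uniformly over $[0,1]$. These are the only extreme cases.

**Theorem 8 (Convex domination).** *If $\pi$ is block optimal and $\Phi$ is admissible, then for all $a<b$,*

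$$\sum_{a<v\le b}\Phi(y_{av})\le0\qquad\text{and}\qquad\sum_{a\le v<b}\Phi(y_{vb})\le0.$$

*In particular, $\sum_{j\ne i}\Phi(y_{ij})\le0$ for every element $i$.*

*Proof.* Let $Y$ be a uniformly random term of either sequence in Lemma 7, and let $\mu=\mathbb E Y\le1/2$. Let $U$ be uniform on $[0,1]$ with probability $2\mu$, and zero otherwise. Then $\mathbb E U=\mu$, and by (5),

$$\mathbb E(Y-t)^+\le\mu(1-t)^2=\mathbb E(U-t)^+\qquad(0\le t\le1).$$

A piecewise linear convex function is an affine function plus a nonnegative combination of functions $(y-t)^+$. Since $\Phi$ is a uniform limit of such functions,

$$\mathbb E\,\Phi(Y)\le\mathbb E\,\Phi(U)=(1-2\mu)\Phi(0)+2\mu\int_0^1\Phi\le0.$$

For the last claim, add the sums on the two sides of $i$. □

**Corollary 9.** *For every element $i$ and every ranking $\tau$,*

$$\mathrm{cost}_{K_i}(\pi)\le2\,\mathrm{OPT}_{K_i}\qquad\text{and}\qquad K_i(\pi,\tau)\le(1+\sqrt2)\,\mathrm{cost}_{K_i}(\tau).$$

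*Proof.* The function $y-2\min(y,1-y)$ is admissible, which gives the first bound.

For the second, let $\beta\ge1$. The pair $\{i,j\}$ contributes $1-\beta(1-y_{ij})$ to $K_i(\pi,\tau)-\beta\,\mathrm{cost}_{K_i}(\tau)$ if $\pi$ and $\tau$ disagree on it, and $-\beta y_{ij}$ otherwise. Its contribution is thus at most $\Phi_\beta(y_{ij})$, where

$$\Phi_\beta(y)=\max\big(1-\beta(1-y),\,-\beta y\big),\qquad\int_0^1\Phi_\beta=\frac{1+2\beta-\beta^2}{4\beta}. \tag{7}$$

This function is admissible for $\beta=1+\sqrt2$. □

If $\tau$ is an unknown true ranking, the second bound says that aggregation makes no element's error more than $1+\sqrt2$ times its average error in the inputs.

### 4.3 Position weights

By (1), it suffices to treat each cutoff separately. For a set $S$ of size $k$, let $e_k(S)=\frac1m\sum_r|S\triangle\sigma_r[k]|$.

**Lemma 10.** *For every $1\le k<n$, $e_k(\pi[k])\le5\min_{|S|=k}e_k(S)$.*

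*Proof.* Let $z_i$ be the fraction of inputs with $i$ in the top $k$. Then

$$e_k(S)=\sum_{j\in S}(1-z_j)+\sum_{i\notin S}z_i,$$

which is minimized by $T=T_k$. An input that has $j$ but not $i$ in its top $k$ ranks $j$ ahead of $i$. Hence $z_j-z_i\le y_{ij}$ for $i<j$, and by (3), $z$ is balanced for $T$.

Let $h=|[k]\setminus T|=|T\setminus[k]|$. Scan the elements in order, and match each element of $T$ to the latest unmatched earlier element outside $T$, if there is one.

At least $h$ pairs are matched. This is clear if all of $T\setminus[k]$ is matched. Otherwise, when an element of $T\setminus[k]$ finds no partner, all $h$ elements of $[k]\setminus T$ have already been matched.

As with matched parentheses, the matched elements split into disjoint intervals $J$. In each of them exactly half the elements are in $T$, and at most half of every prefix is. Lemma 6 with $\theta=1/2$ gives

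$$\sum_{j\in J\cap T}(1-z_j)+\sum_{i\in J\setminus T}z_i\ge\tfrac12|J\cap T|.$$

Summing over these intervals, $e_k(T)\ge h/2$. Therefore $e_k([k])\le e_k(T)+2h\le5e_k(T)$. □

### 4.4 Element similarities

For a general metric, a large dissent on a pair $\{a,b\}$ must be paid for by other pairs, using $D_{ab}\le D_{av}+D_{vb}$. We give each pair a demand $d(y_{ij})$ and a capacity $\kappa(y_{ij})$, and route the demands along paths of length two. Theorem 8, applied at both ends of a pair, guarantees enough room. The routing will not depend on $D$.

**Lemma 11.** *Let $0<\lambda<1$, and let $d,\kappa:[0,1]\to[0,\infty)$ satisfy $d(y)=0$ for $y\le\lambda$ and $\kappa(y)=0$ for $y>\lambda$. Suppose there is an admissible $\Phi$ such that, for all $p,q\in[0,1]$ with $p+q>\lambda$,*

$$d(p)+d(q)-\tfrac12\min(\kappa(p),\kappa(q))\le\Phi(p)+\Phi(q). \tag{8}$$

*Then for every metric $D$,*

$$\sum_{i<j}D_{ij}\,d(y_{ij})\le\sum_{i<j}D_{ij}\,\kappa(y_{ij}).$$

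*Proof.* Consider $a<b$ with $y_{ab}>\lambda$. For $a<v<b$, Lemma 4 gives $y_{av}+y_{vb}>\lambda$. Sum (8) over these $v$ with $(p,q)=(y_{av},y_{vb})$, and add (8) once more with $p=q=y_{ab}$.

The right-hand sides add up to the two sums in Theorem 8, so their total is at most zero. Since $\kappa(y_{ab})=0$, we obtain

$$\sum_{a<v<b}\Big(\tfrac12\min(\kappa(y_{av}),\kappa(y_{vb}))-d(y_{av})-d(y_{vb})\Big)\ge2d(y_{ab}). \tag{9}$$

Give each pair $i<j$ a *left* and a *right* account, each holding $\kappa(y_{ij})/2$. Routing an amount of the demand of $(a,b)$ through $v\in(a,b)$ withdraws that amount from the left account of $(a,v)$ and from the right account of $(v,b)$. Process the pairs with positive demand in nondecreasing order of $b-a$.

Suppose we have reached $(a,b)$. The left accounts of the pairs $(a,\cdot)$ have been used only by demands $(a,b')$ with $b'<b$. Together they have lost at most $\sum_{a<v<b}d(y_{av})$. Likewise, the right accounts of the pairs $(\cdot,b)$ have lost at most $\sum_{a<v<b}d(y_{vb})$.

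The amount that can still be routed through $v$ is the smaller of two remaining balances. This is at least the smaller of the two initial balances, minus the withdrawals from both accounts. Summing over $v$, the total is at least the left-hand side of (9). So the whole demand of $(a,b)$ can be routed.

In the end all demands are routed, and no pair carries more than its capacity. Multiply the amount on each path by $D_{ab}\le D_{av}+D_{vb}$ and sum. □

We apply the lemma twice. Call a pair *contested* if $c_{ij}\ge1/10$, and let $C_D$ be the sum of $D_{ij}$ over the contested pairs.

**Lemma 12.** *For every metric $D$,*

$$\sum_{i<j}D_{ij}y_{ij}\le5\sum_{i<j}D_{ij}c_{ij}\qquad\text{and}\qquad\sum_{i<j}D_{ij}(y_{ij}-c_{ij})\le6\,C_D.$$

*Proof.* For $p,q\in[0,1]$, write $R=\max(p,q)$ and $G=(p-\frac12)^++(q-\frac12)^+$. Note that $R\le\frac12+G$.

For the first bound, take

$$\lambda=\tfrac56,\qquad d(y)=(6y-5)^+,\qquad\kappa(y)=\big(\min(4y,\,5-6y)\big)^+.$$

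Then $d(y)-\kappa(y)=y-5\min(y,1-y)$.

Let $p+q>5/6$. If $R\le5/6$, both $p$ and $q$ lie in $[5/6-R,R]$, so $\kappa(p),\kappa(q)\ge4(5/6-R)$. This inequality is trivial if $R>5/6$. Hence

$$\tfrac12\min(\kappa(p),\kappa(q))\ge2\left(\tfrac56-R\right)\ge\tfrac23-2G.$$

So (8) holds for

$$\Phi(y)=(6y-5)^++2\left(y-\tfrac12\right)^+-\tfrac13.$$

This function is convex, is negative at zero, and has integral $\frac1{12}+\frac14-\frac13=0$. Lemma 11 gives the first bound.

For the second bound, take

$$\lambda=\tfrac9{10},\qquad d(y)=\left[y>\tfrac9{10}\right],\qquad\kappa(y)=5\left[\tfrac1{10}\le y\le\tfrac9{10}\right].$$

Let $p+q>9/10$. If $R\le4/5$, then $\kappa(p)=\kappa(q)=5$. If $R>4/5$, then $G>3/10$. In both cases

$$\tfrac12\min(\kappa(p),\kappa(q))\ge\tfrac52-\tfrac{25}3G.$$

Since $d(y)\le10(y-\frac45)^+$, inequality (8) holds for

$$\Phi(y)=10\left(y-\tfrac45\right)^++\tfrac{25}3\left(y-\tfrac12\right)^+-\tfrac54.$$

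This function is convex, is negative at zero, and has integral $\frac15+\frac{25}{24}-\frac54=-\frac1{120}$. By Lemma 11, the pairs with $y_{ij}>9/10$ have total weight at most $5C_D$.

Finally, $y_{ij}-c_{ij}\le1$ always, and this difference is zero unless the pair is contested or $y_{ij}>9/10$. □

We can now state the main result.

**Theorem 13 (Simultaneous optimality).** *Let $\pi$ be a Kemeny ranking, or more generally any block optimal ranking. Then all of the following hold:*

*(a) $\mathrm{cost}_{K^+_w}(\pi)\le2\,\mathrm{OPT}_{K^+_w}$ for all $w\ge0$;*

*(b) $\mathrm{cost}_{F^{\mathrm{pos}}_\delta}(\pi)\le5\,\mathrm{OPT}_{F^{\mathrm{pos}}_\delta}$ for all $\delta\ge0$;*

*(c) $\mathrm{cost}_{K_D}(\pi)\le\min\big(5\,\mathrm{OPT}_{K_D},\ \mathrm{OPT}_{K_D}+6C_D\big)$ for all metrics $D$.*

*Proof.* For (a), multiply the first bound of Corollary 9 by $w_i$, sum over $i$, and use $\sum_iw_i\mathrm{OPT}_{K_i}\le\mathrm{OPT}_{K^+_w}$. Part (b) follows in the same way from Lemma 10 and (1). Part (c) follows from Lemma 12 and (2). □

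Known multiplicative weights can be included by splitting elements.

**Corollary 14.** *Let $w$ be a vector of positive integers, and let $\pi$ minimize $\mathrm{cost}_{K_w}$. Then $\mathrm{cost}_{K_{w,D}}(\pi)\le5\,\mathrm{OPT}_{K_{w,D}}$ for every metric $D$.*

*Proof.* In $\pi$ and in each input, replace each element $i$ by $w_i$ consecutive copies in a fixed order. The expanded $\pi$ has Kendall cost $\mathrm{OPT}_{K_w}$.

Take any ranking $\rho$ of the copies. Choose one copy of each element independently and uniformly, and order the elements as $\rho$ orders the chosen copies. The expected cost of this order under $K_w$ equals the cost of $\rho$ on pairs of copies of distinct elements. Hence $\rho$ costs at least $\mathrm{OPT}_{K_w}$, and the expanded $\pi$ is a Kemeny ranking.

Extend $D$ to the copies, with distance zero between copies of the same element. Expansion turns $K_{w,D}$ into $K_D$, so Theorem 13(c) applies. □

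## 5. DISCUSSION

Theorem 13 and Lemma 3 meet the criteria of the Introduction. For any fixed $\epsilon>0$, we can start the local search from the $(1+\epsilon)$-approximate Kemeny ranking of [16]. This gives, in polynomial time, a ranking that keeps that approximation and also satisfies Theorem 13.

The guarantees combine as well. A nonnegative combination of distances from the three families is approximated within a factor of 5. Every monotone norm of the vector of per-element costs, including its maximum, is approximated within a factor of 2.

### 5.1 Limits of oblivious aggregation

A *deterministic rule* maps the input rankings to one ranking, without seeing any weights. A single input shows what such rules cannot do.

**Theorem 15.** *The following hold for every deterministic rule.*

*(a) Suppose the rule returns $\sigma$ whenever all inputs equal $\sigma$. If $\Phi$ is continuous and convex, and the rule guarantees $\sum_{j\ne i}\Phi(y_{ij})\le0$ for all inputs and all $i$, then $\Phi$ is admissible.*

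*(b) The rule cannot guarantee either bound of Corollary 9 with a smaller constant. In particular, it cannot guarantee a constant below 2 for all $K^+_w$ or for all $K_D$.*

*(c) For some input and some $w\ge0$, its cost under $K_w$ is at least $n-1$ times the optimum.*

*(d) Define a distance by the cheapest sequence of adjacent swaps, where swapping $i$ and $j$ at positions $k,k+1$ costs $\delta_kD_{ij}$. For some input, some $\delta\ge0$, and some metric $D$, the rule's cost is at least $n-1$ times the optimum.*

*Proof.* Take as inputs the $n$ cyclic shifts of $[1\,2\cdots n]$. Let $\pi$ be the output and $a$ its top element. The element $j$ steps before $a$ in the cyclic order is ranked ahead of $a$ by $n-j$ inputs. So the dissents on the pairs containing $a$ are $1/n,2/n,\dots,(n-1)/n$.

For (a), we get $\sum_{j=1}^{n-1}\Phi(j/n)\le0$ for all $n$, and hence $\int_0^1\Phi\le0$. A unanimous input gives $\Phi(0)\le0$.

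For (b), let $n$ be odd. Then $\mathrm{cost}_{K_a}(\pi)=(n-1)/2$ and $\mathrm{OPT}_{K_a}=(n^2-1)/(4n)$, and the ratio $2n/(n+1)$ tends to 2. Note that $K_a$ belongs to both families.

For the second bound, a ranking $\tau$ can put any chosen set of elements ahead of $a$. It can therefore attain the maximum in (7) on every pair containing $a$. If $1\le\beta<1+\sqrt2$, then $\sum_j\Phi_\beta(j/n)>0$ for large $n$.

For (c), give weight 1 to $a$ and its cyclic predecessor, and weight 0 to the rest. Then $\pi$ costs $(n-1)/n$ and the optimum is $1/n$.

For (d), let $\delta=(1,0,\dots,0)$, and let $D_{ij}=1$ if exactly one of $i,j$ is $a$, and 0 otherwise. The distance between two rankings is then the $D$-distance between their top elements. So $\pi$ costs $(n-1)/n$, while a ranking with a different top element costs $1/n$. □

### 5.2 Other aggregation rules

Two familiar constant-factor approximations to the Kemeny objective have no simultaneous guarantee.

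(1) *Choosing an input.* Let $n=2m$, and let $\sigma_r$ be the identity with $2r-1$ and $2r$ swapped. Under $K_{2r}$, the input $\sigma_r$ costs $m-1$ times as much as the identity. So every input is bad for some additive weights.

(2) *Borda's rule.* Let $n=m^2$. Let $m-1$ inputs be the identity, and let the last input move element 1 to the end. Sorting by average rank places $2,\dots,m$ ahead of 1. Let $D_{ij}=1$ if exactly one of $i,j$ lies in $\{2,\dots,m\}$, and 0 otherwise. Borda's ranking then costs at least $(m-1)^2/m$, while the identity costs $(m-1)/m$.

## 6. CONCLUSIONS

We showed that the unweighted Kemeny ranking is near-optimal at once for all additive element weights, all similarity metrics, and all position-weighted footrules of the form (1). For these families, knowing the weights can improve an aggregate by only a small constant factor. For multiplicative weights, and for swap costs that multiply position weights by similarities, such knowledge is necessary.

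For additive weights our answer is exact. For similarity metrics the best simultaneous factor lies between 2 and 5, and we leave its value open. Cut metrics are a natural first case: a bound of $2\sum_{i<j}D_{ij}c_{ij}$ for all cuts would extend by linearity to every similarity that embeds in $\ell_1$.
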